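\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\E}{\mathbb E}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Inf}{Inf}
\newcommand{\Prob}{\mathbb P}
\newcommand{\B}{\mathbf B}
\newcommand{\N}{\mathbf N}
\newcommand{\A}{\mathcal A}
\newcommand{\Fset}{\mathcal F}
\newcommand{\Core}{\mathcal C}
\newcommand{\fhat}{\widehat f}
\newcommand{\Rstar}{R^\star}
\newcommand{\id}{\mathbf 1}

\title{The Risk-Variance Trade-Off in Statistical Learning:\\ Curvature Makes Stability Free}
\author{Claude}
\date{Autonomous unpublished manuscript}

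\begin{document}
\maketitle

\begin{abstract}
We study statistical learning with bounded predictions and strongly convex losses, and ask whether a small excess risk must be paid for with a large variance, that is, with a large distance between predictors trained on independent samples. If the class is not convex and the model is misspecified, estimators with optimal excess risk can have constant variance. We prove that this is always avoidable. A black-box procedure turns \emph{any} learner whose excess risk on $m$ observations is $O(a/m)$ in probability into a learner on $T$ observations whose excess risk, variance, and total influence of the observations are \emph{all} $O(a/T)$. Nothing is assumed about the class or the distribution, and no logarithmic factor is lost. For model selection aggregation over $K$ functions, we obtain an estimator that has both the optimal excess risk in deviation and the optimal variance $O(\log(K)/T)$, whereas the variance of $Q$-aggregation can be of order $T^{-1/2}$. We also determine the trade-off at every level of curvature: for $\mu$-strongly convex Lipschitz losses, $\mu\ge0$, the smallest variance compatible with excess risk $\varepsilon$ is of order $\log(K)/((\mu+\varepsilon)^2T)$.
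\end{abstract}

\section{Introduction}

In the statistical learning protocol, the learner observes independent copies $Z_1,\ldots,Z_T$ of a pair $Z=(X,Y)$ with unknown distribution and returns a predictor $\fhat:\mathcal X\to[-1,1]$. The risk of a predictor is $R(f)=\E\ell(f(X),Y)$. The learner wants a small excess risk $R(\fhat)-\Rstar$, where $\Rstar$ is a benchmark such as the smallest risk in a class $\Fset$. We also want $\fhat$ to depend little on the accidents of the sample. With $\|f\|^2=\E f(X)^2$, the \emph{variance} and the \emph{total influence} of $\fhat$ are
\[
\Var(\fhat)=\E\|\fhat-\E\fhat\|^2,
\qquad
\Inf(\fhat)=\frac12\sum_{i=1}^T\E\|\fhat-\fhat^{(i)}\|^2,
\]
where $\fhat^{(i)}$ is the output when $Z_i$ is replaced by an independent copy. Two runs on independent samples are at expected squared distance $2\Var(\fhat)$. A bound on $\Inf(\fhat)$ is a mean-square stability guarantee, and it is the stronger of the two: $\Var(\fhat)\le\Inf(\fhat)$ by the inequality of \citet{efron1981}.

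We assume that $\ell$ is $\mu$-strongly convex in its first argument, so that for all predictors $f,f'$ and all $\alpha\in[0,1]$,
\begin{equation}\label{eq:sc}
R\big((1-\alpha)f+\alpha f'\big)\le(1-\alpha)R(f)+\alpha R(f')-\frac\mu2\alpha(1-\alpha)\|f-f'\|^2 .
\end{equation}
If the model is well specified, or if $\Fset$ is convex and $\fhat\in\Fset$, then \eqref{eq:sc} forces every predictor with small excess risk to be near a single function, and the variance is automatically small. Otherwise there can be many well separated predictors with the same risk, and the noise in the sample decides which one is returned.

\citet{hoeven2022} discovered a dichotomy in this situation. Their algorithm for $K$ experts either stays close to the best expert or outperforms it, and in the second case the online to batch conversion can stop early. What they call variance is the distance to the best expert, which cannot always be small because two distant experts can be tied. This raises the question of whether the variance in the usual sense can always be small, or whether there is a real trade-off. The standard tool suggests a trade-off. If a learner has excess risk $a/m$ on $m$ observations, then bagging it over subsamples of size $m$ guarantees excess risk $a/m$ and variance $O(m/T)$, and the two meet only at the slow rate $\sqrt{a/T}$.

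We show that with curvature there is no trade-off, for any learner and any benchmark. The starting point is what \eqref{eq:sc} says for $\alpha=r/(2\|f-f'\|)$.

\begin{lemma}\label{lem:step}
If $\|f-f'\|\ge r>0$, then the point $g$ of the segment from $f$ to $f'$ at distance $r/2$ from $f$ satisfies $R(g)\le\max\{R(f),R(f')\}-\mu r^2/8$.
\end{lemma}

So if two runs of a learner on $m$ observations differ by much more than $\sqrt{a/(\mu m)}$, a \emph{short} step from one towards the other already beats the benchmark. Larger subsamples are then unnecessary, and the rest of the data can be spent on averaging.

Formally, let $\A$ be a learner that accepts samples of any size and returns predictors with values in $[-1,1]$. Suppose that for some $a\ge0$ and $b>0$, all $m\le T$, and all $\delta\in(0,1)$,
\begin{equation}\label{eq:base}
\Prob\left(R\big(\A(Z_1,\ldots,Z_m)\big)>\Rstar+\frac{a+b\log(1/\delta)}{m}\right)\le\delta .
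\end{equation}
This is not restricted to parametric rates. A rate $\varepsilon(m)$ for which $m\varepsilon(m)$ is nondecreasing corresponds to $a=T\varepsilon(T)$. Our main result is the following.

\begin{theorem}\label{th:main}
Given a budget $\kappa\ge256$, Algorithm~\ref{alg:main} makes $O(T^2\log T)$ calls to $\A$ and returns a convex combination $\fhat$ of the outputs. For every distribution the following holds.
\begin{enumerate}
\item[(i)] Whatever the learner $\A$, we have $\Var(\fhat)\le\Inf(\fhat)\le C\kappa/T$.
\item[(ii)] If $\mu>0$, $\A$ satisfies \eqref{eq:base}, and $\kappa\ge2^{21}\big(1+(a+b)/\mu\big)$, then for every $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
R(\fhat)\le\Rstar+C\,\frac{a+(b+\mu)\log(e/\delta)}{T}.
\]
\end{enumerate}
Here $C$ is an absolute constant.
\end{theorem}

\begin{example}\label{ex:intro}
For the squared loss with $|Y|\le1$ and a dictionary $\Fset$ of $K\ge2$ functions, we get an estimator that satisfies, under every distribution,
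\begin{equation}\label{eq:example}
R(\fhat)-\min_{f\in\Fset}R(f)=O\Big(\frac{\log(K/\delta)}{T}\Big)\ \text{ with probability }1-\delta,
\qquad
\Var(\fhat)=O\Big(\frac{\log K}{T}\Big).
\end{equation}
The first bound is the optimal rate of aggregation. The second cannot be improved even by estimators that only aim at a small constant excess risk.
\end{example}

\begin{proposition}[Informal]\label{prop:informal}
Empirical risk minimization, the empirical star estimator, and $Q$-aggregation all miss the variance bound in \eqref{eq:example} by a polynomial factor in $T$.
\end{proposition}

The precise version is Theorem~\ref{th:known}.

\paragraph{Contributions and Outline.}
Section~\ref{sec:alg} presents the algorithm and the two inequalities behind Theorem~\ref{th:main}. Section~\ref{sec:stat} applies the theorem to model selection aggregation and to general non-convex classes. It also shows that, for Lipschitz losses, a learner that succeeds with probability $1/2$ is enough. In Section~\ref{sec:tradeoff} we determine the optimal variance of aggregation as a function of the excess risk and the curvature. Section~\ref{sec:ext} treats replicable predictions, abstention, and the logarithmic loss. The proofs are collected in the appendix.

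\paragraph{Notation.}
The letters $C$ and $c$ denote positive absolute constants that may change from line to line. We write $(x)_+=\max\{x,0\}$ and $\id[\cdot]$ for an indicator. All learners are measurable. We treat $\A$ as deterministic; a randomized learner is covered by attaching an independent seed to every observation.

\section{Related work}

\paragraph{Bagging and stability.}
\citet{breiman1996b} identified the instability of model selection, and proposed bagging as a remedy \citep{breiman1996a}; see also \citet{buhlmann2002}. \citet{soloff2024a,soloff2024b} proved that bagging any bounded learner over subsamples of size $m\le T/2$ makes the sum of the squared leave-one-out changes $O(m/T)$ on every data set. See \citet{barber2026} for recent work on stability through ensembling. Our Lemma~\ref{lem:delete} is a version of the inequality of Soloff et al. Subsampling is also how \citet{shalev2010} show that every learnable problem has a stable learner. Both routes guarantee only the accuracy of the base learner on the subsample, so they lose a polynomial factor in the rate. \citet{dagan2020} do better for VC classes under uniform stability, a worst-case notion that we do not consider. Mean-square stability is the kind of condition used in the analysis of cross-validation \citep{kale2011,bayle2020,austern2025}.

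\paragraph{The variance of learners.}
\citet{kur2023} bound the variance of least squares by the minimax rate, for convex classes and well specified models. \citet{eaton2026} bound the disagreement of independent runs of stacking, boosting, and risk minimization over networks and trees by comparing them with their midpoint. Their bounds become small when enlarging the model stops improving the risk. Ours keeps the benchmark fixed, applies to every learner, and needs no condition of this kind. \citet{derumigny2023} develop lower bounds on the variance from information inequalities, and our lower bound is of this type.

\paragraph{Exploiting negative excess risk.}
That averaging gains an amount proportional to the spread is the ambiguity decomposition of \citet{krogh1995}, and it underlies optimal aggregation \citep{audibert2007,lecue2014}. The closest work to ours is that of \citet{puchkin2021} and \citet{hoeven2022}. They observed that a large spread \emph{certifies} a negative excess risk, and used this to stop collecting labels or observations. We take the idea of early stopping from them and apply it to the subsample size of an arbitrary learner. The new difficulty is that the stopping rule must itself be stable.

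\section{Our Algorithm}\label{sec:alg}

The plan is to bag $\A$ over subsamples of size $m=1,4,16,\ldots$, and to stop at the first $m$ for which the outputs are spread over a distance of order $r=\sqrt{\kappa/m}$. At that point Lemma~\ref{lem:step} gives a negative excess risk, while the variance of the bagged predictor should be about $(m/T)r^2=\kappa/T$, whatever $m$ is. If we never stop, the subsamples reach a constant fraction of the data and \eqref{eq:base} applies directly.

There are three obstacles. A few distant outputs can dominate the variance. The spread can jump from below $r$ to far above $r$ between consecutive sizes. Most seriously, the spread can hover around the threshold at every size, and the fluctuations of $\log T$ stopping decisions then add up. We address these with weights that discard outliers, with short steps, and with a gradual stopping rule.

\subsection{The Procedure}

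We assume $T\ge2^{30}$, since otherwise the output of $\A$ on the whole sample satisfies Theorem~\ref{th:main} for a large enough $C$. We have not tried to optimize any constant. Let $n$ be the largest prime with $n\le T/2$, so that $n\ge T/4$. We use $n$ observations for training and $n$ others, the \emph{holdout}, to measure distances. Each half is indexed by $\mathbb Z_n$. A random \emph{bag} of size $m$ is a progression
\[
(\beta,\ \beta+\nu,\ \ldots,\ \beta+(m-1)\nu),\qquad \beta\in\mathbb Z_n,\quad \nu\in\mathbb Z_n\setminus\{0\},
\]
with $(\beta,\nu)$ uniform. There are fewer than $n^2$ bags of each size, so averages over bags can be computed exactly. We write $\B[\cdot]$ for the average over all bags that appear in an expression, with the data held fixed.

Let $J\ge1$ be the largest integer with $4^J\le2^{-26}n$. For $j=0,\ldots,J$ put
\[
m_j=4^j,\qquad r_j=\sqrt{\kappa/m_j}.
\]
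Let $F_j$ and $F_j'$ be the outputs of $\A$ on two training bags of size $m_j$. Let $H_j$ be a holdout bag of size $m_j$, and let $\|f\|_{H_j}^2$ be the mean of $f^2$ over its covariates. All these bags are independent. We use the truncated pseudometric
\[
d_j(f,f')=\min\big\{1,\ \|f-f'\|_{H_j}/r_j\big\}.
\]
Outliers are removed by the weights
\[
\sigma_j(f)=\B[d_j(f,F_j)],\qquad \omega_j(f)=\big(1-4\sigma_j(f)\big)_+,\qquad W_j=\B[\omega_j(F_j)].
\]
This is a soft form of the metric median of \citet{hsu2016}, similar to the filter of \citet{tsfadia2022}. For $j\ge1$ and a function $\varphi$ of $(F_{j-1},F_j,H_j)$, the corresponding weighted average is
\[
\N_j[\varphi]=\B\big[\omega_{j-1}(F_{j-1})\,\varphi\big]\big/W_{j-1}.
\]
The empirical version of the short step of Lemma~\ref{lem:step} is
\[
G_j=F_{j-1}+\alpha_j(F_j-F_{j-1}),\qquad
\alpha_j=\frac12\min\Big\{1,\ \frac{r_j}{\|F_j-F_{j-1}\|_{H_j}}\Big\}.
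\]

\begin{algorithm}[t]
\caption{Bagging with gradual early stopping}\label{alg:main}
\begin{algorithmic}
\State \textbf{Input} learner $\A$, budget $\kappa\ge256$, sample $Z_1,\ldots,Z_T$
\State \textbf{Initialize} $\tau_0=0$
\For{$j=1,\ldots,J$}
\State Set $g_j=\N_j[G_j]$ and $u_j=\N_j[d_j(F_{j-1},F_j)]$
\State Set $h_j=\min\{1,(32u_j-1)_+\}$
\State Set $\tau_j=\min\{1,\ 2\tau_{j-1}+h_j^2\}$ if $j<J$, and $\tau_j=1$ if $j=J$
\State If $\tau_j=1$, set $s=j$ and leave the loop
\EndFor
\State \textbf{Output} $\fhat=\sum_{j=1}^s w_jg_j$, where $w_j=\tau_j-\tau_{j-1}$
\end{algorithmic}
\end{algorithm}

In Algorithm~\ref{alg:main}, $u_j$ measures the spread at scale $j$, and $\tau_j$ is the fraction of the output that has been committed by that scale. The doubling of $\tau_j$ is what removes the third obstacle. It makes $h_j$ decay geometrically as we go back from the last scale $s$, so that effectively a bounded number of stopping decisions matter. It is affordable because the risk at stake shrinks by a factor of $4$ per scale. The algorithm never evaluates the loss, and it runs in polynomial time given the outputs of $\A$. The next lemma shows that it is well defined.

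\begin{lemma}\label{lem:defined}
We have $W_0\ge1/2$, and $W_j\ge1-8u_j$ whenever $W_{j-1}>0$. Consequently, $u_j<1/16$ for $1\le j<s$, and $W_{j-1}\ge1/2$ for $1\le j\le s$.
\end{lemma}

\subsection{Two Inequalities that Hold for Every Sample}

The holdout measures distances with error $\eta_j(f,f')=\big|\|f-f'\|_{H_j}-\|f-f'\|\big|$. Put
\[
\gamma_j^2=\max\big\{\B[\eta_j(F_j,F_j')^2],\ \B[\eta_j(F_{j-1},F_j)^2]\big\},
\qquad
\Gamma=1+\max_{0\le j\le J}\gamma_j/r_j,
\]
where the second average is omitted for $j=0$. For each of the $2n$ observations $i$, a superscript $-i$ refers to the run of the algorithm in which every bag is conditioned not to contain $i$. Its output $\fhat^{-i}$ does not depend on $Z_i$.

\begin{lemma}\label{lem:influence}
For every sample, $\sum_i\|\fhat-\fhat^{-i}\|^2\le C\Gamma^2\kappa/n$.
\end{lemma}

\begin{lemma}\label{lem:risk}
Let $e_j=\B[(R(F_j)-\Rstar)_+]$. Suppose that $L,D\ge0$ satisfy
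\[
2e_{j-1}+2e_j+\frac\mu4\gamma_j^2\le\frac L{m_j}+D\qquad\text{for }j=1,\ldots,J,
\]
and that $\kappa\ge2^{15}L/\mu$. Then $R(\fhat)\le\Rstar+L/m_J+D$.
\end{lemma}

Theorem~\ref{th:main} follows from these two lemmas and a concentration bound for $\gamma_j$ and $e_j$; see Appendix~\ref{app:alg}.

\section{Statistical Learning}\label{sec:stat}

From now on we call a loss \emph{admissible with curvature $\mu\in[0,2]$} if it is differentiable and $\mu$-strongly convex in its first argument and $|\partial_y\ell(y,Y)|\le4$ on $[-1,1]$. The squared loss with $|Y|\le1$ is admissible with curvature $2$.

\subsection{Statistical Learning: Model Selection Aggregation}

Let $\Fset$ consist of $K\ge2$ functions with values in $[-1,1]$. For an admissible loss with curvature $\mu>0$, \citet[Section~4.1]{hoeven2022} give an estimator that does not depend on $\delta$ and whose excess risk on $m$ observations is at most $C(\log K+\log(1/\delta))/(\mu m)$ with probability at least $1-\delta$. This is \eqref{eq:base} with $a=C\log(K)/\mu$ and $b=C/\mu$, so Theorem~\ref{th:main} gives the following.

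\begin{corollary}\label{cor:agg}
For every admissible loss with curvature $\mu>0$ there is a polynomial-time estimator such that, under every distribution and for every $\delta\in(0,1)$,
\[
\Inf(\fhat)\le\frac{C\log K}{\mu^2T},
\qquad
\Prob\left(R(\fhat)-\min_{f\in\Fset}R(f)>\frac{C\log(K/\delta)}{\mu T}\right)\le\delta .
\]
\end{corollary}

We now make Proposition~\ref{prop:informal} precise. Empirical risk minimization and the empirical star estimator \citep{audibert2007} return a convex combination of at most two elements of $\Fset=\{f_1,\ldots,f_K\}$. $Q$-aggregation with the uniform prior \citep{lecue2014} returns $f_\theta=\sum_k\theta_kf_k$, where $\theta$ minimizes $\frac12R_T(f_\theta)+\frac12\sum_k\theta_kR_T(f_k)$ over the simplex and $R_T$ is the empirical risk. Ties are broken symmetrically at random.

\begin{theorem}\label{th:known}
Consider the squared loss and $K=\lfloor\sqrt T\rfloor$. For all large $T$ there are a dictionary and a distribution under which empirical risk minimization and the empirical star estimator have variance at least $1/4$, and $Q$-aggregation has variance at least $c/\sqrt T$.
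\end{theorem}

\subsection{Statistical Learning: General Classes}

Theorem~\ref{th:main} makes no reference to a class, so any oracle inequality of the form \eqref{eq:base} can be fed into it.

\begin{example}
Let $Y$ and the functions of $\Fset$ take values in $[0,1]$, and suppose that the empirical $L_2$ covering numbers of $\Fset$ at radius $\rho$ are at most $(C/\rho)^v$, where $1\le v\le T$. This covers classes of pseudodimension $O(v)$, such as trees, sparse predictors, and ReLU networks of a given size. For the squared loss, \citet[inequality (19)]{rakhlin2017} give a learner that satisfies \eqref{eq:base} with $a=Cv\log(eT/v)$ and $b=C$. Hence excess risk and variance can both be $O(v\log(eT/v)/T)$ under every distribution, although none of these classes is convex.
\end{example}

The tail bound in \eqref{eq:base} is not essential, because it can be produced by aggregation.

\begin{corollary}\label{cor:half}
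Let $|Y|\le1$ and let the loss be admissible with curvature $\mu>0$. Suppose that for each $m\le T$ we have $R(\A(Z_1,\ldots,Z_m))\le\Rstar+a/m$ with probability at least $1/2$. Then an estimator built only from $\A$, $a$, and the loss satisfies, for every $\delta\in(0,1)$,
\[
\Inf(\fhat)\le\frac{C(a+1/\mu)}{\mu T},
\qquad
\Prob\left(R(\fhat)>\Rstar+\frac{C(a+1/\mu)\log(e/\delta)}{T}\right)\le\delta .
\]
\end{corollary}

In particular, fix such a loss, and suppose that a class is learnable in probability at a rate $\varepsilon(m)\ge1/m$ with $m\varepsilon(m)$ nondecreasing. Then it is learnable at the same rate by an estimator whose total influence is $O(\varepsilon(T))$.

\section{The Trade-Off at Every Curvature}\label{sec:tradeoff}

The next theorem shows that the bound of Corollary~\ref{cor:agg} is optimal in $K$, $T$, and $\mu$. It also describes what happens when the curvature vanishes.

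\begin{theorem}\label{th:tradeoff}
Let $K\ge2$, $\mu\in[0,2]$, and $\varepsilon\in(0,1/64]$.
\begin{enumerate}
\item[(i)] Suppose that $\varepsilon(\mu+\varepsilon)\ge C\log(K)/T$. For every admissible loss with curvature $\mu$ and every dictionary of $K$ functions, there is an estimator that under every distribution has expected excess risk at most $\varepsilon$ and
\[
\Var(\fhat)\le\Inf(\fhat)\le\frac{C\log K}{(\mu+\varepsilon)^2T}.
\]
\item[(ii)] There are an admissible loss with curvature $\mu$ and a dictionary of $K$ functions with the following property. Every estimator whose expected excess risk is at most $\varepsilon$ under all distributions has, under some distribution,
\[
\Var(\fhat)\ge\frac{c\log K}{(\mu+\varepsilon)^2T}.
\]
For $\mu=2$ the loss can be taken to be the squared loss.
\end{enumerate}
\end{theorem}

The condition in (i) says that $\varepsilon$ is at least a constant multiple of the usual rate $\min\{\log(K)/(\mu T),\sqrt{\log(K)/T}\}$. For $\mu=0$ the trade-off is real, and attaining this rate forces a constant variance. For $\mu>0$ it ends at $\varepsilon\approx\mu$, and all further accuracy is free.

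\section{Further Extensions}\label{sec:ext}

\paragraph{Replicable predictions.}
Consider the squared loss. As in \citet{impagliazzo2022}, round the predictions to a grid of width $\sqrt\varepsilon$ with a uniformly random shift that is shared between runs. The rounding error is uniform and centered, so it adds $\varepsilon/12$ to the expected risk. Two values $y,y'$ are rounded differently with probability at most $|y-y'|/\sqrt\varepsilon$. Therefore two runs on independent samples make \emph{identical} predictions at a new point, except with probability $\sqrt{2\Var(\fhat)/\varepsilon}$. By Theorem~\ref{th:main}, $O((a+b+1)/(\varepsilon\rho^2))$ observations give expected excess risk $\varepsilon$ and disagreement probability $\rho$. The same argument with the guarantee of plain bagging needs $\varepsilon^{-2}$ in place of $\varepsilon^{-1}$.

\paragraph{Abstention.}
Let the labels and $K$ experts take values in $\{-1,1\}$, and let abstention cost $\frac12-\mu$, where $\mu\in(0,\frac12]$. Given $y\in[-1,1]$, predict the sign of $y$ with probability $|y|$ and abstain otherwise. The expected cost is
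\[
\frac{1-yY}2-\mu(1-|y|)\le\frac{1-yY}2-\frac\mu2(1-y^2).
\]
The right-hand side is admissible with curvature $\mu$ and equals the binary loss at $y=\pm1$. Thus Corollary~\ref{cor:agg} holds for classification with abstention.

\paragraph{Logarithmic loss.}
The proof of Theorem~\ref{th:main} uses the loss only through \eqref{eq:sc}, applied to convex combinations of outputs of $\A$. For discrete labels, let $f(x,y)\in(0,1]$ be the probability assigned to label $y$, and let $\|\cdot\|$ be the $L_2$ norm under the law of $(X,Y)$. Since $-\log$ is $1$-strongly convex on $(0,1]$, the theorem applies to $R(f)=-\E\log f(X,Y)$. No lower bound on the probabilities is needed.

\paragraph{Limitations.}
The budget $\kappa$ is an input, so to keep the accuracy one needs an upper bound on $(a+b)/\mu$. The base learner must be accurate in probability. For an improper learner this does not follow from accuracy in expectation, because its excess risk can be negative. Finally, the constants are far too large for the algorithm to be used as stated.

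\begin{thebibliography}{99}
\small
\bibitem[Audibert(2007)]{audibert2007} J.-Y. Audibert. Progressive mixture rules are deviation suboptimal. In \emph{NeurIPS}, 2007.
\bibitem[Austern and Zhou(2025)]{austern2025} M. Austern and W. Zhou. Asymptotics of cross-validation. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 61:2804--2865, 2025.
\bibitem[Barber and Samworth(2026)]{barber2026} R. F. Barber and R. J. Samworth. Algorithmic stability via ensembling. arXiv:2609.10428, 2026.
\bibitem[Bayle et~al.(2020)]{bayle2020} P. Bayle, A. Bayle, L. Janson, and L. Mackey. Cross-validation confidence intervals for test error. In \emph{NeurIPS}, 2020.
\bibitem[Breiman(1996a)]{breiman1996a} L. Breiman. Bagging predictors. \emph{Machine Learning}, 24:123--140, 1996a.
\bibitem[Breiman(1996b)]{breiman1996b} L. Breiman. Heuristics of instability and stabilization in model selection. \emph{Ann. Statist.}, 24:2350--2383, 1996b.
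\bibitem[B\"uhlmann and Yu(2002)]{buhlmann2002} P. B\"uhlmann and B. Yu. Analyzing bagging. \emph{Ann. Statist.}, 30:927--961, 2002.
\bibitem[Dagan and Feldman(2020)]{dagan2020} Y. Dagan and V. Feldman. PAC learning with stable and private predictions. In \emph{COLT}, 2020.
\bibitem[Derumigny and Schmidt-Hieber(2023)]{derumigny2023} A. Derumigny and J. Schmidt-Hieber. On lower bounds for the bias-variance trade-off. \emph{Ann. Statist.}, 51:1510--1533, 2023.
\bibitem[Eaton et~al.(2026)]{eaton2026} E. Eaton, S. Goel, M. Hussing, M. Kearns, A. Roth, S. B. Sengupta, and J. Sorrell. Model agreement via anchoring. arXiv preprint, 2026.
\bibitem[Efron and Stein(1981)]{efron1981} B. Efron and C. Stein. The jackknife estimate of variance. \emph{Ann. Statist.}, 9:586--596, 1981.
\bibitem[Hoeffding(1963)]{hoeffding1963} W. Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.}, 58:13--30, 1963.
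\bibitem[Van der Hoeven et~al.(2022)]{hoeven2022} D. van der Hoeven, N. Zhivotovskiy, and N. Cesa-Bianchi. A regret-variance trade-off in online learning. In \emph{NeurIPS}, 2022.
\bibitem[Hsu and Sabato(2016)]{hsu2016} D. Hsu and S. Sabato. Loss minimization and parameter estimation with heavy tails. \emph{J. Mach. Learn. Res.}, 17(18):1--40, 2016.
\bibitem[Impagliazzo et~al.(2022)]{impagliazzo2022} R. Impagliazzo, R. Lei, T. Pitassi, and J. Sorrell. Reproducibility in learning. In \emph{STOC}, 2022.
\bibitem[Kale et~al.(2011)]{kale2011} S. Kale, R. Kumar, and S. Vassilvitskii. Cross-validation and mean-square stability. In \emph{Innovations in Computer Science}, 2011.
\bibitem[Krogh and Vedelsby(1995)]{krogh1995} A. Krogh and J. Vedelsby. Neural network ensembles, cross validation, and active learning. In \emph{Advances in Neural Information Processing Systems 7}, 1995.
\bibitem[Kur et~al.(2023)]{kur2023} G. Kur, E. Putterman, and A. Rakhlin. On the variance, admissibility, and stability of empirical risk minimization. In \emph{NeurIPS}, 2023.
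\bibitem[Lecu\'e and Rigollet(2014)]{lecue2014} G. Lecu\'e and P. Rigollet. Optimal learning with $Q$-aggregation. \emph{Ann. Statist.}, 42:211--224, 2014.
\bibitem[Puchkin and Zhivotovskiy(2021)]{puchkin2021} N. Puchkin and N. Zhivotovskiy. Exponential savings in agnostic active learning through abstention. In \emph{COLT}, 2021.
\bibitem[Rakhlin et~al.(2017)]{rakhlin2017} A. Rakhlin, K. Sridharan, and A. B. Tsybakov. Empirical entropy, minimax regret and minimax risk. \emph{Bernoulli}, 23:789--824, 2017.
\bibitem[Shalev-Shwartz et~al.(2010)]{shalev2010} S. Shalev-Shwartz, O. Shamir, N. Srebro, and K. Sridharan. Learnability, stability and uniform convergence. \emph{J. Mach. Learn. Res.}, 11:2635--2670, 2010.
\bibitem[Soloff et~al.(2024a)]{soloff2024a} J. A. Soloff, R. F. Barber, and R. Willett. Bagging provides assumption-free stability. \emph{J. Mach. Learn. Res.}, 25, 2024a.
\bibitem[Soloff et~al.(2024b)]{soloff2024b} J. A. Soloff, R. F. Barber, and R. Willett. Stability via resampling: statistical problems beyond the real line. arXiv preprint, 2024b.
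\bibitem[Tsfadia et~al.(2022)]{tsfadia2022} E. Tsfadia, E. Cohen, H. Kaplan, Y. Mansour, and U. Stemmer. FriendlyCore: practical differentially private aggregation. In \emph{ICML}, 2022.
\end{thebibliography}

\appendix

\section{Details of Section~\ref{sec:alg} (Our Algorithm)}\label{app:alg}

For a family $(v_i)$ of numbers or functions indexed by the $2n$ observations, we write $\|v_i\|_{\ell_2}=(\sum_i\|v_i\|^2)^{1/2}$. We put $q_j=\sqrt{m_j/n}$, and note that
\begin{equation}\label{eq:scales}
q_j\le2^{j-J-13},\qquad r_jq_j=\sqrt{\kappa/n},\qquad r_{j-1}=2r_j .
\end{equation}
Under $\B^{-i}$ the bags are still independent. The joint law of any three of them has density at most $(1-m_J/n)^{-3}\le2$ with respect to their law under $\B$. In particular, $\Gamma^{-i}\le2\Gamma$.

\subsection{Two Facts about Bags}

Since $n$ is prime, the entries of a bag are distinct, and any two of them form a uniformly distributed pair of distinct indices. So a bag of size $m$ contains a given index with probability $m/n$, and two given indices with probability $\frac{m(m-1)}{n(n-1)}\le(m/n)^2$.

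\begin{lemma}\label{lem:delete}
Let $\varphi$ be a function of at most three independent bags of sizes at most $m_j$, with values in a Hilbert space. Then $\|\B^{-i}[\varphi]-\B[\varphi]\|_{\ell_2}\le5q_j\,\B[\|\varphi\|^2]^{1/2}$.
\end{lemma}

\begin{proof}
Let $\xi_i$ indicate that observation $i$ lies in one of the bags, and let $p_i=\B[\xi_i]\le3q_j^2\le1/2$. Then
\[
\B^{-i}[\varphi]-\B[\varphi]=-\frac{\B[(\xi_i-p_i)\varphi]}{1-p_i}.
\]
Indicators from different halves of the sample are independent. Within one half they have a common variance $v\le3q_j^2$ and a common covariance $-\chi$. Here $\chi\ge0$, because for each bag the events of missing two given indices are nonpositively correlated. The covariance matrix of a half has eigenvalues $v+\chi$ and $v-(n-1)\chi\ge0$, so its norm is at most $2v$. Bessel's inequality, applied to each coordinate of $\varphi$, gives $\sum_i\|\B[(\xi_i-p_i)\varphi]\|^2\le6q_j^2\,\B[\|\varphi\|^2]$. It remains to use $(1-p_i)^{-2}\le4$.
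\end{proof}

The second fact is the averaging argument of \citet{hoeffding1963}.

\begin{lemma}\label{lem:conc}
Let $\zeta\ge0$ be a function of $m\le n$ observations with $\E e^{m\zeta/2}\le3$, and let $\B[\zeta]$ be its average over the bags of size $m$. Put $k=\lfloor n/m\rfloor$. For every $x\ge0$, with probability at least $1-e^{-k-x}$,
\[
\B[\zeta]\le\frac5m+\frac{4x}n .
\]
The moment condition holds if $\Prob(\zeta>t/m)\le2e^{-t}$ for all $t>0$, and it is preserved under convex combinations of such functions.
\end{lemma}

\begin{proof}
The $k$ bags with parameters $(\beta+lm\nu,\nu)$, $0\le l<k$, are disjoint, and each is distributed as a random bag. So $k\B[\zeta]$ is an average of sums of $k$ independent copies of $\zeta$, and Jensen's inequality gives $\E\exp(km\B[\zeta]/2)\le3^k$. By Markov's inequality, $km\B[\zeta]/2\le k(1+\log3)+x$ with probability at least $1-e^{-k-x}$. Now use $km\ge n/2$. The last sentence follows from $1+\int_0^\infty e^{t/2}e^{-t}\,dt=3$ and from the convexity of the exponential.
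\end{proof}

\subsection{Distances between Iterates}

The proofs in this subsection do not use the particular law of the bags. Hence Lemmas~\ref{lem:defined} and~\ref{lem:geometry} also hold for every run $-i$.

\begin{proof}[Proof of Lemma~\ref{lem:defined}]
Predictors take values in $[-1,1]$ and $r_0\ge16$, so $d_0\le1/8$ and $W_0\ge1/2$. For $j\ge1$ we have $d_j(F_j,F_j')\le d_j(F_{j-1},F_j)+d_j(F_{j-1},F_j')$. Averaging with the weight $\omega_{j-1}(F_{j-1})/W_{j-1}$ gives $\B[\sigma_j(F_j)]\le2u_j$, and hence $W_j\ge1-8u_j$. If $j<s$ then $\tau_j<1$, so $h_j<1$ and $u_j<1/16$. The claim follows by induction.
\end{proof}

Define the \emph{core} $\Core_j=\{f:\sigma_j(f)\le1/3\}$, which contains the support of $\omega_j$, and its center $c_j=\B[\omega_j(F_j)F_j]/W_j$.

\begin{lemma}\label{lem:geometry}
Let $1\le j\le J$ and suppose that $W_{j-1}\ge1/4$.
\begin{enumerate}
\item[(a)] We have $\B\big[\id[F_{j-1}\in\Core_{j-1}]\,\|G_j-g_j\|^2\big]^{1/2}\le C\Gamma r_j$.
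\item[(b)] If also $j<J$ and $u_j\le3/32$, then $W_j\ge1/4$ and $\|g_{j+1}-g_j\|\le C\Gamma r_j$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first bound the radius of a core $\Core_l$ with $W_l\ge1/4$. For $f,f'\in\Core_l$ the triangle inequality gives $\B[d_l(f,f')]\le\sigma_l(f)+\sigma_l(f')\le2/3$. So $d_l(f,f')<1$ for at least a third of the holdout bags, and for these bags $\|f-f'\|\le r_l+\eta_l(f,f')$. Therefore $\|f-f'\|\le r_l+3\B[\eta_l(f,f')]$. Averaging over $f'=F_l'$ with the weight $\omega_l/W_l\le4$ gives $\|f-c_l\|\le r_l+12\B[\eta_l(f,F_l')]$. Hence
\begin{equation}\label{eq:radius}
\B\big[\id[F_l\in\Core_l]\,\|F_l-c_l\|^2\big]^{1/2}\le r_l+12\gamma_l\le12\Gamma r_l .
\end{equation}
Next, the definition of $\alpha_j$ gives the first inequality below, and applying $\N_j$ gives the second:
\begin{equation}\label{eq:short}
\|G_j-F_{j-1}\|\le\frac{r_j+\eta_j(F_{j-1},F_j)}2,
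\qquad
\|g_j-c_{j-1}\|\le\frac{r_j+4\gamma_j}2\le2\Gamma r_j .
\end{equation}
Part (a) follows from \eqref{eq:radius} and \eqref{eq:short} by writing $G_j-g_j=(G_j-F_{j-1})+(F_{j-1}-c_{j-1})+(c_{j-1}-g_j)$.

For (b), Lemma~\ref{lem:defined} gives $W_j\ge1/4$. Reweight the law of $(F_{j-1},F_j,H_j)$ by the density
\[
\frac{\omega_{j-1}(F_{j-1})\,\omega_j(F_j)}{W_{j-1}W_j}\le16 .
\]
Under the new law, $F_{j-1}$ and $F_j$ lie in their cores, and $d_j(F_{j-1},F_j)$ has mean at most $u_j/W_j\le3/8$. So with probability at least $5/8$ we have $d_j(F_{j-1},F_j)<1$, in which case
\[
\|c_j-c_{j-1}\|\le\|F_j-c_j\|+r_j+\eta_j(F_{j-1},F_j)+\|F_{j-1}-c_{j-1}\| .
\]
The left-hand side does not depend on the bags, and the right-hand side has mean at most $C\Gamma r_j$ by \eqref{eq:radius}. Thus $\|c_j-c_{j-1}\|\le C\Gamma r_j$. Together with \eqref{eq:short} at scales $j$ and $j+1$, this proves (b).
\end{proof}

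\subsection{The Influence Bound}

We begin with a single scale.

\begin{lemma}\label{lem:onescale}
Let $1\le j\le s$. Then $W_{j-1}^{-i}\ge1/4$ for every $i$. In particular, $u_j^{-i}$ and $g_j^{-i}$ are defined by their formulas even if the run $-i$ stops before scale $j$. Moreover,
\[
\|u_j^{-i}-u_j\|_{\ell_2}\le180q_j\le\frac1{32},
\qquad
\|g_j^{-i}-g_j\|_{\ell_2}\le C\Gamma\sqrt{\kappa/n}.
\]
\end{lemma}

\begin{proof}
We drop the subscript $j-1$ from $\sigma,\omega,W,\Core$, and $F$. For each fixed $f$, Lemma~\ref{lem:delete} gives $\|\sigma^{-i}(f)-\sigma(f)\|_{\ell_2}\le5q_j$, and hence
\begin{equation}\label{eq:weights}
\|\omega^{-i}(f)-\omega(f)\|_{\ell_2}\le20q_j .
\end{equation}
Since $5q_j\le1/12$, both $\omega$ and $\omega^{-i}$ vanish outside $\Core$. By \eqref{eq:weights} and Lemma~\ref{lem:delete} we have $|W^{-i}-W|\le25q_j\le1/4$, and $W\ge1/2$ by Lemma~\ref{lem:defined}. So $W^{-i}\ge1/4$.

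Let $\varphi$ be a function of $(F,F_j,H_j)$. Put $\bar\varphi=\varphi-\N_j[\varphi]$ and $\Phi^2=\B[\id[F\in\Core]\|\bar\varphi\|^2]$. Since $\B[\omega(F)\bar\varphi]=0$,
\[
W^{-i}\big(\N_j^{-i}[\varphi]-\N_j[\varphi]\big)
=\B^{-i}\big[(\omega^{-i}(F)-\omega(F))\bar\varphi\big]+(\B^{-i}-\B)\big[\omega(F)\bar\varphi\big].
\]
By the density bound and the Cauchy-Schwarz inequality, the first term has norm at most $2\Phi\,\B[(\omega^{-i}(F)-\omega(F))^2]^{1/2}$. Its $\ell_2$ norm is therefore at most $40q_j\Phi$ by \eqref{eq:weights}. The second term has $\ell_2$ norm at most $5q_j\Phi$ by Lemma~\ref{lem:delete}. Hence
\[
\|\N_j^{-i}[\varphi]-\N_j[\varphi]\|_{\ell_2}\le180q_j\Phi .
\]
For $\varphi=d_j(F,F_j)$ we have $\Phi\le1$. For $\varphi=G_j$ we have $\Phi\le C\Gamma r_j$ by Lemma~\ref{lem:geometry}(a). We conclude with \eqref{eq:scales}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:influence}]
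In each run, set $\tau_j=1$ and $w_j=0$ after the run has stopped. Fix $i$ and let $S=\max\{s,s^{-i}\}$. For $1\le j<S$ we have $W^{-i}_{j-1}\ge1/4$ and $u_j^{-i}\le3/32$. Indeed, this follows from Lemma~\ref{lem:defined} if $j<s^{-i}$, and from Lemmas~\ref{lem:defined} and~\ref{lem:onescale} if $j<s$. Lemma~\ref{lem:geometry}(b) for the run $-i$ then gives $\|g_{j+1}^{-i}-g_j^{-i}\|\le C\Gamma r_j$ for $1\le j<S$. Summation by parts yields
\[
\fhat-\fhat^{-i}=\sum_{j=1}^sw_j(g_j-g_j^{-i})-\sum_{j=1}^{S-1}(\tau_j-\tau_j^{-i})(g_{j+1}^{-i}-g_j^{-i}).
\]
For $j>s$ we have $|\tau_j-\tau_j^{-i}|=1-\tau_j^{-i}\le|\tau_s-\tau_s^{-i}|$, and $\sum_{j>s}r_j\le r_s$. Therefore
\begin{equation}\label{eq:twoterms}
\|\fhat-\fhat^{-i}\|\le\sum_{j=1}^sw_j\|g_j-g_j^{-i}\|+C\Gamma\sum_{j=1}^sr_j|\tau_j-\tau_j^{-i}| .
\end{equation}
The weights $w_j$ sum to one and do not depend on $i$. So by Lemma~\ref{lem:onescale} the first sum has $\ell_2$ norm at most $C\Gamma\sqrt{\kappa/n}$.

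For the second sum put $\Delta_{l,i}=|(h_l^{-i})^2-h_l^2|$ for $l\le s$. For $j\le\min\{s,J-1\}$ both runs satisfy the recursion $\tau_j=\min\{1,2\tau_{j-1}+h_j^2\}$, which remains true after a run has stopped. Also $\tau_J=\tau_J^{-i}=1$. Hence $|\tau_j-\tau_j^{-i}|\le\sum_{l\le j}2^{j-l}\Delta_{l,i}$ for all $j\le s$. Since $r_j2^{j-l}=r_l$,
\begin{equation}\label{eq:stopping}
\sum_{j=1}^sr_j|\tau_j-\tau_j^{-i}|\le\sum_{l=1}^s(s-l+1)\,r_l\,\Delta_{l,i}.
\end{equation}
Now $\Delta_{l,i}\le2h_l|h_l^{-i}-h_l|+|h_l^{-i}-h_l|^2$ and $|h_l^{-i}-h_l|\le32|u_l^{-i}-u_l|$. Lemma~\ref{lem:onescale} gives
\[
r_l\|\Delta_{l,i}\|_{\ell_2}\le Cr_lq_l(h_l+q_l)=C(h_l+q_l)\sqrt{\kappa/n}.
\]
Here we use the doubling. For $l<s$ we have $2^{s-1-l}h_l^2\le\tau_{s-1}<1$, so $h_l\le2^{(l+1-s)/2}$ for all $l\le s$. Moreover $q_l\le2^{l-s}$ by \eqref{eq:scales}. Thus $\sum_{l\le s}(s-l+1)(h_l+q_l)\le C$, and the right-hand side of \eqref{eq:stopping} has $\ell_2$ norm at most $C\sqrt{\kappa/n}$. Substituting into \eqref{eq:twoterms} proves the lemma.
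\end{proof}

\subsection{The Risk Bound}

\begin{proof}[Proof of Lemma~\ref{lem:risk}]
Fix $j\le s$, and write $d$ and $\eta$ for $d_j(F_{j-1},F_j)$ and $\eta_j(F_{j-1},F_j)$. We have
\[
\|F_j-F_{j-1}\|^2\ge\tfrac12\|F_j-F_{j-1}\|_{H_j}^2-\eta^2,
\qquad
\alpha_j\|F_j-F_{j-1}\|_{H_j}^2\ge\tfrac12r_j^2d^2 .
\]
Since $\alpha_j\le1/2$, inequality \eqref{eq:sc} gives
\[
R(G_j)-\Rstar\le(R(F_{j-1})-\Rstar)_++(R(F_j)-\Rstar)_++\frac\mu8\eta^2-\frac\mu{16}r_j^2d^2 .
\]
We apply $\N_j$, whose density with respect to $\B$ is at most $2$ by Lemma~\ref{lem:defined}. By Jensen's inequality, $R(g_j)\le\N_j[R(G_j)]$ and $\N_j[d^2]\ge u_j^2$. Hence
\[
R(g_j)-\Rstar\le D+\frac1{m_j}\Big(L-\frac{\mu\kappa u_j^2}{16}\Big)\le D+\frac{L-2L\,\id[h_j>0]}{m_j}.
\]
The last step uses that $h_j>0$ implies $u_j>1/32$, and that $\mu\kappa\ge2^{15}L$. Put $p_j=w_j\id[h_j>0]$. By convexity of $R$,
\begin{equation}\label{eq:risksum}
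R(\fhat)-\Rstar\le D+L\sum_{j=1}^s\frac{w_j}{m_j}-2L\sum_{j=1}^s\frac{p_j}{m_j}.
\end{equation}
Let $s'=\min\{s,J-1\}$. For $j\le s'$ we have $\tau_j\le2\tau_{j-1}+p_j$. Indeed, $\tau_j=\tau_{j-1}+p_j$ if $h_j>0$, and $\tau_j\le2\tau_{j-1}$ if $h_j=0$. So $w_j\le\tau_j\le\sum_{l\le j}2^{j-l}p_l$. As $m_j=4^{j-l}m_l$,
\[
\sum_{j=1}^{s'}\frac{w_j}{m_j}\le\sum_{l=1}^{s'}\frac{p_l}{m_l}\sum_{j\ge l}2^{l-j}\le2\sum_{l=1}^s\frac{p_l}{m_l}.
\]
The only term of the first sum in \eqref{eq:risksum} that is not cancelled is the one with $j=J$, if it is present, and it is at most $L/m_J$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
The algorithm calls $\A$ once for each training bag, hence at most $(J+1)n^2$ times.

Fix two predictors $f,f'$. The variable $(f-f')^2(X)/4$ lies in $[0,1]$. Let $p$ be its mean and $\widehat p$ its average over $m$ independent observations. The binary relative entropy between $p'$ and $p$ is at least $(\sqrt{p'}-\sqrt p)^2$, so Theorem~1 of \citet{hoeffding1963} gives $\Prob((\sqrt{\widehat p}-\sqrt p)^2>t/m)\le2e^{-t}$. Thus $\eta_j(f,f')^2/4$ satisfies the condition of Lemma~\ref{lem:conc}. Conditionally on the training half, so do its averages over $(f,f')=(F_j,F_j')$ and over $(f,f')=(F_{j-1},F_j)$. Under \eqref{eq:base}, the variable $(R(\A(Z_1,\ldots,Z_m))-\Rstar-a/m)_+/b$ also satisfies the condition.

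Since $\lfloor n/m_j\rfloor\ge2^{26}4^{J-j}$, we have $3\sum_je^{-\lfloor n/m_j\rfloor}\le1$. By a union bound, for every $x\ge0$, with probability at least $1-e^{-x}$ and for all $j$ simultaneously,
\begin{equation}\label{eq:good}
\gamma_j^2\le\frac{20}{m_j}+\frac{16x}n
\qquad\text{and, if \eqref{eq:base} holds,}\qquad
e_j\le\frac{a+5b}{m_j}+\frac{4bx}n .
\end{equation}

(i) The first bound in \eqref{eq:good} gives $\Gamma\le1+\sqrt{1+x}$, and therefore $\E\Gamma^2\le C$. The quantity $\frac12\E\|\fhat-\fhat^{(i)}\|^2$ is the expected variance of $\fhat$ given all observations other than $Z_i$. It is at most $\E\|\fhat-\fhat^{-i}\|^2$, because $\fhat^{-i}$ does not depend on $Z_i$, and it is zero for unused observations. Lemma~\ref{lem:influence} now gives $\Inf(\fhat)\le C\kappa/n\le4C\kappa/T$.

(ii) Take $x=\log(1/\delta)$. On the event \eqref{eq:good}, the hypothesis of Lemma~\ref{lem:risk} holds with
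\[
L=10a+50b+5\mu,\qquad D=(16b+4\mu)x/n,
\]
and our assumption on $\kappa$ implies $\kappa\ge2^{15}L/\mu$. The claim follows because $m_J\ge2^{-28}n$ and $n\ge T/4$.
\end{proof}

\section{Details of Section~\ref{sec:stat} (Statistical Learning)}

\begin{proof}[Proof of Theorem~\ref{th:known}]
Let $X$ be uniform on $\{-1,1\}^K$, let $Y$ be an independent uniform sign, and let $f_k(x)=x_k$. Then $\|f_\theta-f_{\theta'}\|$ is the Euclidean distance $|\theta-\theta'|$. By symmetry, the weight vector $\theta$ of each of the three estimators has mean $\theta^0=(1/K,\ldots,1/K)$. Its variance is thus $\E|\theta-\theta^0|^2=\E|\theta|^2-1/K$. If at most two weights are nonzero, this is at least $1/2-1/K$, which proves the first claim.

Put $\Sigma=\frac1T\sum_tX_tX_t^\top$ and $z=\frac1T\sum_tY_tX_t$. Up to an additive constant, $Q$-aggregation minimizes $\frac12\theta^\top\Sigma\theta-2\theta^\top z$. So $(\Sigma\theta)_k-2z_k$ takes the same value for all $k$ in the support of $\theta$.

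The coordinates of $z$ are independent averages of $T$ uniform signs. A standard normal variable exceeds $1/2$ with probability greater than $0.3$. Hence, with probability tending to one, at least $K/4$ coordinates of $z$ are above $1/(2\sqrt T)$ and at least $K/4$ are below $-1/(2\sqrt T)$. A direct computation gives $\E\|\Sigma-I\|_{\mathrm F}^2\le K^2/T\le1$ and $\E|(\Sigma-I)\theta^0|^2\le1/T$. So with probability at least $7/9$ we have $\|\Sigma\|_{\mathrm{op}}\le4$ and $|(\Sigma-I)\theta^0|\le3/\sqrt T$. For large $T$ all these events hold together with probability at least $1/2$, and we assume that they do.

If at least $K/8$ weights vanish, then $|\theta-\theta^0|^2\ge1/(8K)$. Otherwise the support contains at least $K/8$ disjoint pairs $(k,l)$ with $z_k-z_l\ge1/\sqrt T$, and for these $(\Sigma\theta)_k-(\Sigma\theta)_l\ge2/\sqrt T$. Each pair contributes at least $2/T$ to $|\Sigma\theta-\theta^0|^2$. Therefore
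\[
\sqrt{\frac K{4T}}\le|\Sigma\theta-\theta^0|\le4|\theta-\theta^0|+\frac3{\sqrt T}.
\]
In both cases $|\theta-\theta^0|^2\ge c/\sqrt T$ for large $T$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:half}]
We use Theorem~A of \citet{lecue2014}. Under the assumptions of the corollary, it states the following. Given fixed predictors $f_k$ and a prior $(\pi_k)$, $Q$-aggregation on $m$ observations returns a convex combination whose risk, with probability at least $1-\delta$, is at most
\[
\min_k\Big\{R(f_k)+\frac{C\log(1/(\pi_k\delta))}{\mu m}\Big\}.
\]
The estimator does not depend on $\delta$.

Define a learner $\A'$ on $m$ observations as follows. If $m=1$, return $0$. Otherwise let $m'=\lfloor m/2\rfloor$. For each $k\le m'$, run $\A$ on $k$ disjoint blocks of size $\lfloor m'/k\rfloor\ge m/(6k)$ taken from the first $m'$ observations. Give each of these $k$ outputs a prior weight proportional to $k^{-3}$, which after normalization is at least $1/(2k^3)$. Aggregate all outputs on the remaining observations.

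Fix $\delta$ and let $k=\lceil\log_2(2/\delta)\rceil$. If $k\le m'$, then with probability at least $1-\delta/2$ one of the $k$ corresponding outputs has risk at most $\Rstar+6ak/m$. So with probability at least $1-\delta$,
\[
R\big(\A'(Z_1,\ldots,Z_m)\big)\le\Rstar+\frac{C(a+1/\mu)\log(e/\delta)}m .
\]
If $k>m'$, then $m\le2k$ and the same bound holds surely. Indeed, the assumption for one observation shows that some predictor has risk at most $\Rstar+a$, and any two risks differ by at most $8$. Thus $\A'$ satisfies \eqref{eq:base} with both parameters equal to $C(a+1/\mu)$, and we apply Theorem~\ref{th:main} to $\A'$.
\end{proof}

\section{Details of Section~\ref{sec:tradeoff} (The Trade-Off at Every Curvature)}

\begin{proof}[Proof of Theorem~\ref{th:tradeoff}]
(i) Let $\widetilde\ell(y,Y)=\ell(y,Y)+\varepsilon y^2/2$, with risk $\widetilde R$. Then $R\le\widetilde R\le R+\varepsilon/2$, and $\widetilde\ell/2$ is admissible with curvature $(\mu+\varepsilon)/2$. Corollary~\ref{cor:agg} for this loss gives the bound on the influence. Integrating its tail bound gives
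\[
\E R(\fhat)\le\min_{f\in\Fset}R(f)+\frac\varepsilon2+\frac{C\log K}{(\mu+\varepsilon)T}.
\]
The last term is at most $\varepsilon/2$ if the constant in the assumption on $\varepsilon$ is large enough.

(ii) Take $Y\in\{-1,1\}$ and $\ell(y,Y)=\frac\mu2y^2-2yY$. For $\mu=2$ this is the squared loss minus one. Let $k=\lfloor\log_2K\rfloor$, let $X$ be uniform on $\{1,\ldots,k\}$, and let $\Fset$ consist of all functions with values $\pm1/8$, repeated if necessary. Let $P_\theta$ be the distribution with $\E[Y\mid X=x]=\theta_x$. Draw $\theta$ uniformly from $[-\lambda,\lambda]^k$, where $\lambda=\mu/8+16\varepsilon\le1/2$. We write $\langle\cdot\rangle$ for the average over $\theta$ and over a uniform $x$, and put $M_x(\theta)=\E_\theta\fhat(x)$. We may assume that the variance of $\fhat$ is finite, and then $M_x$ is a polynomial in $\theta$.

On average over $\theta$, the best function in $\Fset$ has risk $\mu/128-\lambda/8$, while the expected risk of $\fhat$ is at least $-2\langle\theta_xM_x\rangle$. The assumption on the excess risk therefore gives
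\[
2\langle\theta_xM_x\rangle\ge\frac\lambda8-\frac\mu{128}-\varepsilon=\frac\lambda{16}.
\]
Let $\partial_x$ denote the derivative in $\theta_x$. Integration by parts gives
\[
2\langle\theta_xM_x\rangle=\big\langle(\lambda^2-\theta_x^2)\,\partial_xM_x\big\rangle\le\lambda^2\big\langle(\partial_xM_x)^2\big\rangle^{1/2},
\]
so $\langle(\partial_xM_x)^2\rangle\ge1/(256\lambda^2)$. The Fisher information of the sample about $\theta_x$ is $T/(k(1-\theta_x^2))\le4T/(3k)$. By the Cram\'er-Rao inequality, the variance of $\fhat(x)$ under $P_\theta$ is at least $3k(\partial_xM_x)^2/(4T)$. Averaging over $x$ and $\theta$, we find a $\theta$ for which
\[
\Var(\fhat)\ge\frac{3k}{1024\,\lambda^2T}\ge\frac{c\log K}{(\mu+\varepsilon)^2T}.\qedhere
\]
\end{proof}

\end{document}
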